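\documentclass[preprint,showkeys,amsmath,amssymb]{revtex4}
\usepackage{amsfonts}

\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bfs}{{\bf s}}
\newcommand{\mb}{\overline{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{On the Stability and Rate Optimality of Kriging with
Misspecified Spartan Models at Random Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study kriging with a working covariance, such as a Spartan or
Mat\'ern model, that is unrelated to the sampled field. The $n$
sampling points are independent, with a density bounded above and
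below on a cube. The working spectral density decays as $|k|^{-2m}$,
and the squared error is averaged over the cube and the sampling
points. In dimension $d\ge3$, kriging without a nugget is proved to
be bounded on $L^2$, uniformly in $n$. On a fixed cube it is
therefore consistent for every square-integrable function. It also
attains the optimal rate for every Sobolev smoothness in $(0,m]$,
with no separation condition and no logarithmic factor. In the plane
these rates persist, but the $L^2$ bound holds for a Mat\'ern or
polynomial Spartan model if and only if $m\le2$. The borderline case
is the Fluctuation-Gradient-Curvature model without spectral cutoff.
For that model and $d=2,3$, the error for any isotropic second-order
field is bounded in terms of the variance and the generalized
curvature at the sampling step. The bound survives fitting the
parameters, within a bounded range, by an arbitrary method.
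\end{abstract}

\keywords{kriging, misspecification, random design, kernel interpolation}

\maketitle

\section{Introduction}

Kriging is used to map aquifer properties, ore grades and pollutant
concentrations from scattered measurements \citep{cress}. It is the
best linear predictor when the covariance is known. In applications
it is run with a working covariance, which need not even have the
right smoothness. One would like to know how much is lost in this way.

Elogne and Hristopulos \citep{eh06} advocate a very economical
choice. They fit one family, the Fluctuation-Gradient-Curvature (FGC)
Spartan Spatial Random Field (SSRF) of \citep{dth03}, to three
short-range constraints: the variance, a generalized gradient and a
generalized curvature. They analyze estimators of the constraints at
independent random locations, and they suggest that this one family
may suffice in practice. Their evidence on prediction is a
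cross-validation experiment. The purpose of this paper is to prove a
form of that suggestion and to find its limits.

Let the sampling points $S=\{\bfs_1,\ldots,\bfs_n\}$, also called
\textit{sites}, be independent, with a common density bounded above
and below on $\Om=[0,L]^d$. The \textit{sampling step} is
$a=Ln^{-1/d}$. The side $L$ may depend on $n$. The working model has
\textit{order} $m>d/2$ if its spectral density decays as $|k|^{-2m}$.
Thus the FGC model without cutoff has order two, and a Mat\'ern model
of order $m$ has smoothness $m-d/2$. We write $I_Sf$ for the simple
kriging predictor computed from the values of $f$ on $S$, and
$\|\cdot\|_\Om$ for the norm of $L^2(\Om)$.

Four lines of earlier work bear on the problem. (1) Kriging is
asymptotically efficient if the true and working spectral densities
are proportional at high frequencies \citep{stein99,kb22}. Recent
results treat transformed Gaussian fields \citep{ba26} and efficient
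parameter estimation \citep{cas26}. This theory needs the correct
smoothness. (2) The closest results allow a function of Sobolev
smoothness $\nu\in(d/2,m)$ \citep{bl04,nww06}, and have been adapted
to Gaussian process models \citep{tw20,wbg21}. Their bounds contain a
power of the \textit{mesh ratio}, i.e., the largest gap divided by
the smallest distance between sites. For independent sites this ratio
is about $n^{1/d}$. The resulting rate is at best $n^{-(2\nu-m)/d}$,
which says nothing if $m\ge2\nu$. Even for $\nu=m$ the largest gap
costs a logarithm. (3) Optimal rates from independent sites are known
for other algorithms, namely local polynomial reconstruction
\citep{kns22} and, with noisy data, tuned ridge regression
\citep{fs20}. (4) Kriging without a nugget is inconsistent for noisy
data \citep{rz19,buch22}. A non-rigorous calculation predicts that
its error nevertheless stays bounded for kernels with power-law
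spectra \citep{mall22}. Bounds with logarithmic losses are known for
particular kernels \citep{bs24}.

The results of this paper are as follows. (1) For $d\ge3$ and any
order $m$, we prove $\E\|I_Sf\|_\Om^2\le C\|f\|_\Om^2$ for all
$f\in L^2(\Om)$, with $C$ independent of $n$. On a fixed domain,
kriging therefore converges in mean square for every
square-integrable $f$, continuous or not. It also amplifies
measurement errors by a bounded factor. (2) In the plane the same
holds for $m<2$ and for the FGC model without cutoff. For $m>2$ the
amplification is infinite. Thus FGC is the smoothest order that is
stable in the plane, and the prediction of \citep{mall22} fails there
for the expected error. (3) For every $d\ge2$ and every $m$, a
function of Sobolev smoothness $\nu\in(0,m]$ is recovered on a fixed
domain at the optimal rate $n^{-\nu/d}$. For a field of Mat\'ern type
with smoothness $\nu<m$, the error is within a constant factor of
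kriging with the \textit{true} covariance on the \textit{best}
design. (4) For $d=2,3$, the FGC error is bounded by the constraints
of \citep{eh06}, for every isotropic second-order field and for
parameters fitted by any method within a bounded range.

All errors are averaged over $\Om$ and over the sites, and the
constants are not optimized. The positive results require algebraic
spectral decay. A sharp spectral cutoff is covered only by the
negative result.

Section~\ref{sec:fgc} recalls the FGC model, and
Section~\ref{sec:energy} defines the working models. The stability
and instability theorems are proved in Section~\ref{sec:bounds}. They
are applied to random fields in Section~\ref{sec:fields} and to
fitted models in Section~\ref{sec:fit}.

\section{Review of the FGC-SSRF Model}
\label{sec:fgc}

The FGC field is the Gaussian Gibbs field whose energy density is
proportional to $X^2+\eta_1\xi^2|\nabla X|^2+\xi^4(\Delta X)^2$. Here
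$\xi$ is the characteristic length and we take $\eta_1>-2$. After
coarse-graining with a kernel $Q$, its spectral density is
proportional to
\begin{equation*}
\frac{|\tilde Q(k)|^2}{1+\eta_1|\xi k|^2+|\xi k|^4}.
\end{equation*}
The constant of proportionality does not affect the predictor. Unless
stated otherwise $\tilde Q\equiv1$, which is permissible for $d\le3$.
For $\eta_1=2$ this gives Whittle's covariance in the plane and the
exponential covariance in space.

The sampled field need not be of this form, or Gaussian. By a
\textit{stationary field} we mean a real, jointly measurable field
with
$$\E[X(x)X(y)]=\int e^{ik\cdot(x-y)}\,dF(k),\qquad
\sigma^2:=F(\R^d)<\infty .$$
A nonzero mean is an atom of $F$ at the origin. If $X$ is isotropic
with semivariogram $\gamma$, the \textit{generalized curvature
constraint} of \citep{eh06} is
\begin{eqnarray}
\phi_2(a)&=&8d^2\gamma(a)-4d(d-1)\gamma(\sqrt2a)-2d\gamma(2a)\nonumber\\
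&=&\int\Big[\sum_{i=1}^d(2-2\cos ak_i)\Big]^2dF(k).\label{eq:phi2}
\end{eqnarray}
It is finite whether or not $X$ is differentiable.

\section{Generalized Energy Functionals}
\label{sec:energy}

Let $\hat u$ be the unitary Fourier transform. We give the Sobolev
space $H^\mu=H^\mu(\R^d)$ the norm
$\|u\|_\mu^2=\int(1+|ak|^2)^\mu|\hat u|^2dk$. Functions are
complex-valued, because complex parameters are used in
Section~\ref{sec:fit}.

\begin{defi}\label{def:energy}
Let $\mb\ge m>d/2$ and $\Lambda\ge1$. An energy functional of orders
$(m,\mb)$ is a sesquilinear form $B$ on a Hilbert space $\cH$, with
$H^{\mb}\subset\cH\subset H^m$, such that
\begin{eqnarray}
&&\int(a^2/L^2+|ak|^2)^m|\hat u|^2dk\le\Lambda\|u\|_\cH^2,\qquad
\|u\|_\cH^2\le\Lambda\|u\|_{\mb}^2,\label{eq:norms}\\
&&|B(u,w)|\le2\|u\|_\cH\|w\|_\cH,\qquad
{\rm Re}\,B(u,u)\ge\tfrac12\|u\|_\cH^2.\label{eq:coercive}
\end{eqnarray}
It is an FGC form if $m=\mb=2$ and, for complex $\alpha,\beta$ with
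$|\alpha|,|\beta|\le\Lambda$,
$$B(u,w)=\int(\alpha+\beta|ak|^2+|ak|^4)\,\hat u\,\overline{\hat w}\,dk.$$
\end{defi}

\begin{defi}
For a finite set $T$, let $V_T=\{w\in\cH:w|_T=0\}$. The predictor
$I_Tf$ is the function $h\in\cH$ with $h=f$ on $T$ and $B(h,w)=0$ for
all $w\in V_T$.
\end{defi}

The predictor exists and is unique by the Lax--Milgram theorem on
$V_T$. If $B$ is the inner product, $I_T$ is simple kriging with the
reproducing kernel of $\cH$ as covariance. That covariance need not
be stationary.

We write $I_Sf=\sum_jf(\bfs_j)u_j$, so that the $u_j(x)$ are the
kriging weights. Uncorrelated, centered measurement errors of unit
variance contribute $\sum_j\|u_j\|^2_\Om$ to the integrated error.
Let $e_k(x)=e^{ik\cdot x}$. The average of $\|I_Se_k\|_\Om^2$ over a
centered Gaussian $k$ with covariance $b^2{\rm Id}$ tends to
$\sum_j\|u_j\|_\Om^2$ as $b\to\infty$. Fatou's lemma gives
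\begin{equation}\label{eq:noise}
\E\sum_j\|u_j\|_\Om^2\le\sup_k\E\|I_Se_k\|_\Om^2 .
\end{equation}

\begin{defi}\label{def:stat}
A stationary working model has spectral density proportional to
$1/p(k)$, where $p$ is even and, for some $\xi\in[a,\Lambda L]$,
$$\Lambda^{-1}\le\frac{p(k)}{(a^2/\xi^2+|ak|^2)^m}
\le\Lambda(1+|ak|^2)^{\mb-m}.$$
Its energy functional is the inner product of the norm
$\|u\|_\cH^2=\int p|\hat u|^2dk$.
\end{defi}

Such a model satisfies Definition~\ref{def:energy} with a larger
$\Lambda$. Mat\'ern models have $\mb=m$. So do \textit{polynomial
Spartan models}, for which $p$ is a positive polynomial of degree $m$
in $|\xi k|^2$. The FGC model gives an FGC form with
$\alpha=(a/\xi)^4$ and $\beta=\eta_1(a/\xi)^2$. Coarse-graining it
with $|\tilde Q|^2=(1+|k|^2/k_c^2)^{-b}$ and $k_c\ge1/a$ gives orders
$(2,2+b)$.

\section{Stability of the Predictor on Irregular Grids}
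\label{sec:bounds}

Random networks contain both large gaps and tight clusters. We treat
the gaps first, by a comparison lemma, and then the clusters.

\subsection{Formalism}

\begin{enumerate}
\item Constants $c,C$ depend only on $d,m,\mb,\Lambda$, on the
constant $\kappa$ below, and on other quantities where indicated.
Lengths are measured in units of $a$ in this subsection, in
Lemmas~\ref{lem:zeros}--\ref{lem:patch}, and in the proofs of
Theorems~\ref{th:main} and~\ref{th:plane}. Then $a=1$ and $L^d=n$.

\item We fix a smooth real function $\chi$, equal to $1$ for
$|x|\le1/4$ and supported in $|x|<1/2$, and put
$\chi_t=\chi(\cdot-t)$. A site $t\in T$ is \textit{isolated} if all
other sites are at distance greater than $1$. The set of isolated
sites is $T^{\rm is}$.

\item Let $D_mu(x)^2=|\nabla^mu(x)|^2$ for integer $m$. If
$m=j+\vartheta$ with $0<\vartheta<1$, let
$D_mu(x)^2=\int|\nabla^ju(x)-\nabla^ju(y)|^2|x-y|^{-d-2\vartheta}dy$.
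The \textit{local energy} is $e(u)=(D_mu)^2+L^{-2m}|u|^2$. By
(\ref{eq:norms}), $\int_{\R^d}e(u)\le C\|u\|_\cH^2$.

\item Let $M=M(d,m)$ be the integer chosen in Lemma~\ref{lem:zeros}.
Put $l=\lfloor4m/d\rfloor+1$ and $R_*=2M(2l+1)$. Bisect $\Om$
repeatedly, as long as the resulting sides are at least $R_*$. We
call $\Om$ and the cubes so obtained \textit{dyadic}. Their sides are
$R_j=2^jR_0\le L$, where $1\le R_0<2R_*$. For a cube $U$, the
concentric cube with three times the side is $U^*$.

\item A dyadic cube $U\ne\Om$ is \textit{covered} by $T$ if each of
its $M^d$ congruent subcubes contains a point of $T$. By convention,
$\Om$ is always covered.
\end{enumerate}

\subsection{Conditions}

The following conditions hold in the rest of the paper.
\begin{enumerate}
\item The sites $\bfs_1,\bfs_2,\ldots$ are independent, with a common
density on $\Om$ between $(\kappa|\Om|)^{-1}$ and $\kappa/|\Om|$. We
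put $S_N=\{\bfs_1,\ldots,\bfs_N\}$, so that $S=S_n$.
\item The sites are independent of the pair formed by the sampled
field and the measurement errors.
\end{enumerate}
Except in Theorem~\ref{th:neg}, the predictor comes from an energy
functional. We call the following cases \textit{regular}:
\begin{center}
(R1) $d\ge3$;\qquad (R2) $d=2$ and $\mb<2$;\qquad (R3) $d=2$ and $B$
is an FGC form.
\end{center}

The first lemma is a local form of the inequality for functions with
scattered zeros \citep{nww05}.

\begin{lem}\label{lem:zeros}
If $M$ is large enough, $U$ is a dyadic cube of side $R$ covered by
$T$, and $w\in V_T$, then
$$\sup_{U^*}|w|^2\le CR^{2m-d}\int_{U^*}e(w).$$
\end{lem}

\pf For $U=\Om$ this is the rescaled Sobolev embedding. Otherwise,
that embedding and the Bramble--Hilbert lemma \citep{ds80} give a
polynomial $P$ of degree less than $m$ such that
$A:=\sup_{U^*}|w-P|$ satisfies $A^2\le CR^{2m-d}\int_{U^*}e(w)$.
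Such polynomials obey
$R\sup_U|\nabla P|+\sup_{U^*}|P|\le C_0\sup_U|P|$, with
$C_0=C_0(d,m)$. Every point of $U$ is within $\sqrt dR/M$ of a zero
of $w$ in $U$. For $M\ge2\sqrt dC_0$ it follows that
$\sup_U|P|\le A+\frac12\sup_U|P|$. Hence
$\sup_{U^*}|w|\le(1+2C_0)A$. \done

\subsection{Gaps in the Sampling Network}

For $g\in\cH$ we define the seminorm $\rho_T$ by
\begin{equation*}
\rho_T(g)^2=\sup_{w\in V_T,\ \|w\|_\cH\le1}|B(g,w)|^2
+\sum_{t\in T^{\rm is}}|B(g,\chi_t)|^2 .
\end{equation*}
The functions $\chi_t$, $t\in T^{\rm is}$, have disjoint supports.
Therefore $\|\sum y_t\chi_t\|_\cH^2\le C\sum|y_t|^2$ by
(\ref{eq:norms}), and by duality
\begin{equation}\label{eq:rho}
\rho_T(g)\le C\|g\|_\cH .
\end{equation}

Comparing the predictor with an auxiliary interpolant of small energy
is the method of \citep{bl04,nww06}. The next lemma shows that, on
average, the comparison costs nothing for large gaps. Its proof
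inserts sites into a gap, in the manner of the local modification
arguments of percolation theory. It needs no decay of the kriging
weights.

\begin{lem}\label{lem:compare}
Let $f\in L^2(\Om)$. For each finite $T\subset\Om$, let $g_T\in\cH$
depend measurably on the unordered set $T$ and agree with $f$ on $T$.
Then
\begin{equation*}
\E\|f-I_Sf\|_\Om^2\le C\max_{N\in\{n,n+l\}}
\E\big[\|f-g_{S_N}\|_\Om^2+\rho_{S_N}(g_{S_N})^2\big].
\end{equation*}
\end{lem}

\pf Put $h_T=I_Tf$ and $v_T=g_T-h_T\in V_T$. Since $B(h_T,\cdot)$
vanishes on $V_T$, there are coefficients $c_t$ with
\begin{equation}\label{eq:forces}
B(h_T,w)=\sum_{t\in T}c_t\,\overline{w(t)},\qquad w\in\cH .
\end{equation}
Define the measure
$$\cM_T(A)=\int_{A\cap\Om}|f-g_T|^2+\int_Ae(v_T)
+\sum_{t\in T^{\rm is}\cap A}|c_t|^2 .$$
From $B(v_T,v_T)=B(g_T,v_T)$ we get $\|v_T\|_\cH\le2\rho_T(g_T)$. For
isolated $t$ we have $c_t=B(g_T,\chi_t)-B(v_T,\chi_t)$. Applying
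(\ref{eq:rho}) to $v_T$ yields
\begin{equation}\label{eq:mass}
\cM_T(\R^d)\le\|f-g_T\|_\Om^2+C\rho_T(g_T)^2 .
\end{equation}

\step{Decomposition of the domain.} Each point of $\Om$ lies in a
smallest dyadic cube $U$ covered by $S$. If $U$ has side $R_0$,
Lemma~\ref{lem:zeros} applied to $v_S$ gives
$\int_U|f-h_S|^2\le C\cM_S(U^*)$. Otherwise a child of $U$ is not
covered, so one of the $(2M)^d$ congruent subcubes $E$ of $U$
contains no site. Let $A_{U,E}$ be the event that $S$ covers $U$ and
misses $E$. Then
\begin{equation}\label{eq:split}
\|f-h_S\|_\Om^2\le C\cM_S(\R^d)
+\sum_{U,E}{\bf 1}_{A_{U,E}}\int_U|f-h_S|^2,
\end{equation}
where $U$ runs over the dyadic cubes with sides $R_j$, $j\ge1$.

\step{Insertion of sites into a gap.} Fix $U$, of side $R$, and $E$.
Divide $E$ into $(2l+1)^d$ congruent cubes. Their side is at least
$2$, by the choice of $R_*$. Let $E_1,\ldots,E_l$ be the cubes in the
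even positions on the main diagonal. Let $A'$ be the event that
$\bfs_{n+i}\in E_i$ for $i=1,\ldots,l$. It is independent of $S$, and
$\Pr(A')\ge c(R^d/n)^l$.

Put $T=S_{n+l}$. On $A_{U,E}\cap A'$ the new sites are isolated in
$T$. The function $z=h_T-h_S$ lies in $V_S$, so $B(z,z)=B(h_T,z)$.
Lemma~\ref{lem:zeros}, (\ref{eq:coercive}) and (\ref{eq:forces}) give
$$\sup_U|z|^2\le CR^{2m-d}\|z\|_\cH^2
\le CR^{2m-d}\,\sup_U|z|\sum_{t\in T\setminus S}|c_t| .$$
Thus $\sup_U|z|\le CR^{2m-d}\sum_{t\in T\setminus S}|c_t|$. Write
$f-h_S=(f-g_T)+v_T+z$, and apply Lemma~\ref{lem:zeros} to $v_T$ as
well. We obtain
\begin{equation}\label{eq:local}
\int_U|f-h_S|^2\le CR^{4m}\cM_T(U^*)\qquad\mbox{on }A_{U,E}\cap A'.
\end{equation}

\step{Symmetrization.} On $A_{U,E}\cap A'$, the indices of the sites
in $E$ form the set $\{n+1,\ldots,n+l\}$. The events that these
indices form a given $l$-element set are disjoint, and $\cM_T$ is a
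symmetric function of the sites. Hence
$$\E\big[\cM_T(U^*){\bf 1}_{A_{U,E}\cap A'}\big]
\le\binom{n+l}{l}^{-1}\E\cM_T(U^*)\le l!\,n^{-l}\,\E\cM_T(U^*).$$
The left side of (\ref{eq:local}) and the event $A_{U,E}$ depend only
on $S$. Take expectations in (\ref{eq:local}) and divide by
$\Pr(A')$. The powers of $n$ cancel, and
$$\E\Big[{\bf 1}_{A_{U,E}}\int_U|f-h_S|^2\Big]
\le CR^{4m-dl}\,\E\cM_T(U^*).$$
The cubes $U^*$ of a given side overlap at most $3^d$ times, and
$\sum_jR_j^{4m-dl}\le C$ because $dl>4m$. The lemma follows from
(\ref{eq:split}) and (\ref{eq:mass}). \done

\subsection{Clusters in the Sampling Network}

In this subsection $T=S_N$ with $N\in\{n,n+l\}$. For $0<b\le1$ and
$z\in\mathbb{Z}^d$, let $Q_z=b(z+[-1,1]^d)$. Let
$\theta_z=\theta(\cdot/b-z)$ be a smooth partition of unity with
$\theta_z$ supported in $Q_z$. The polynomial
$$P_z(x)=\sum_{t\in T\cap Q_z}f(t)\prod_{t'\in T\cap Q_z,\ t'\ne t}
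\frac{(x-t')\cdot(t-t')}{|t-t'|^2}$$
agrees with $f$ on $T\cap Q_z$.

\begin{lem}\label{lem:patch}
Let $\mb$ be an integer and $\delta\ge0$. Let $G_z$ be the event that
the sites in $Q_z$ are at least $\delta$ apart. Then
\begin{equation*}
\E\big[{\bf 1}_{G_z}\|\theta_zP_z\|_{\mb}^2\big]\le C_b\,
\exp\Big(C_1b^2\int_{|y|\le2\sqrt d}\frac{dy}{\max(|y|,\delta)^2}\Big)
\int_{Q_z\cap\Om}|f|^2,
\end{equation*}
where $C_b$ may depend on $b$, but $C_1$ does not.
\end{lem}

\pf On $Q_z$ use the submultiplicative norm
$\sum_{|j|\le\mb}b^{|j|}\sup|\partial^ju|/j!$, where $j$ is a
multi-index. Each linear factor of $P_z$ has norm at most
$Cb/|t-t'|$. If $Q_z$ contains $J\ge1$ sites, the Cauchy--Schwarz
inequality and $J\le2^{J-1}$ give
$$\|\theta_zP_z\|_{\mb}^2\le C_b\sum_{t\in T\cap Q_z}|f(t)|^2
\prod_{t'\in T\cap Q_z,\ t'\ne t}\frac{Cb^2}{|t-t'|^2}.$$
On $G_z$ we may replace $|t-t'|$ by $\max(|t-t'|,\delta)$. Given
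$t=\bfs_i$, the other $N-1$ sites contribute independent factors,
equal to $1$ for sites outside $Q_z$. Each factor has mean at most
$$1+\frac{C\kappa b^2}{n}\int_{|y|\le2\sqrt d}
\frac{dy}{\max(|y|,\delta)^2}.$$
Multiply these means, integrate over $t$, sum over $i$, and use
$N\le(1+l)n$. \done

\begin{theo}{\rm (Oracle Inequality - Regular Cases.)}\label{th:main}
In each of the cases (R1)--(R3), for every $n\ge1$ and
$f\in L^2(\Om)$,
\begin{equation}\label{eq:oracle}
\E\|f-I_Sf\|_\Om^2\le C\inf_{g\in\cH}
\big\{\|f-g\|_\Om^2+\|g\|_\cH^2\big\}.
\end{equation}
In particular, $\E\|I_Sf\|_\Om^2\le C\|f\|_\Om^2$.
\end{theo}

\pf For $g\in\cH$, Lemma~\ref{lem:compare} with $g_T=g$ and
(\ref{eq:rho}) give, in every dimension,
\begin{equation}\label{eq:native}
\E\|g-I_Sg\|_\Om^2\le C\|g\|_\cH^2 .
\end{equation}
By linearity it remains to prove $\E\|f-I_Sf\|_\Om^2\le C\|f\|_\Om^2$.
By Lemma~\ref{lem:compare}, it suffices to construct interpolants
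with
\begin{equation}\label{eq:goal}
\E\big[\|g_T\|_\Om^2+\rho_T(g_T)^2\big]\le C\|f\|_\Om^2 .
\end{equation}
By (\ref{eq:norms}) and (\ref{eq:rho}), this holds in particular if
$\E\|g_T\|_{\mb}^2\le C\|f\|_\Om^2$.

\step{Case (R1).} We may increase $\mb$ to an integer. Take $b=1$,
$\delta=0$ and $g_T=\sum_z\theta_zP_z$. The integral in
Lemma~\ref{lem:patch} is finite because $d\ge3$. The cubes $Q_z$ have
bounded overlap, so $\E\|g_T\|^2_{\mb}\le C\|f\|_\Om^2$.

\step{Case (R2).} Let $\eps_t\le\delta_t$ be the distances from $t$
to the nearest and second nearest other sites, both truncated at $1$.
Conditionally on $t=\bfs_i$,
\begin{equation}\label{eq:tails}
\Pr(\eps_t<x)\le Cx^2,\qquad\Pr(\delta_t<x)\le Cx^4 .
\end{equation}
The functions $b_t=\chi((\cdot-t)/\eps_t)$, as used in \citep{rz19},
have disjoint supports. Each equals $1$ at $t$ and $0$ at the other
sites. The inequality
\begin{equation}\label{eq:bumps}
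\Big\|\sum_ty_tb_t\Big\|_\mu^2\le C\sum_t|y_t|^2\eps_t^{2-2\mu}
\end{equation}
holds for $\mu=0$ and $\mu=2$ by scaling. It follows for $0<\mu<2$ by
complex interpolation. Take $g_T=\sum f(t)b_t$ and $\mu=\mb$. By
(\ref{eq:tails}), $\eps_t^{2-2\mb}$ has bounded conditional mean
because $\mb<2$.

\step{Case (R3): construction of the interpolant.} The last mean
diverges for $\mb=2$, so we use the fact that $\rho_T$ is weaker than
the energy norm. Call $t$ \textit{paired} if $\eps_t<\delta_t/16$,
and denote its nearest site by $t'$. Let $g'=\sum f(t)b_t$, summed
over the unpaired sites, with $b_t$ as above. For these sites
$\eps_t^{-2}\le256\,\delta_t^{-2}$. Hence (\ref{eq:tails}) and
(\ref{eq:bumps}) give $\E\|g'\|_2^2\le C\|f\|_\Om^2$, where
$\|\cdot\|_2$ is the norm of $H^2$.

For a paired site we drop the subscripts of $\eps_t,\delta_t$, and
put $\tau=\eps/\delta$ and $y_0=(t'-t)/\delta$. The function
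$\Phi(y)=|y|^2\log|y|$ is locally in $H^2$, and $\Delta^2\Phi$ is a
point mass at the origin. Define
$$b_t(t+\delta y)=\chi(y)\Big[\frac12+
\frac{\Phi(y)-\Phi(y-y_0)}{2\tau^2\log(1/\tau)}\Big].$$
Then $b_t(t)=1$, and $b_t$ vanishes at $t'$ and at all other sites.
Let $g''=\sum f(t)b_t$, summed over the paired sites. The function
$g_T=g'+g''$ agrees with $f$ on $T$. It remains to prove
(\ref{eq:goal}) with $g''$ in place of $g_T$.

\step{Contribution of one paired site.} Put
$$W_t=\frac{1}{\delta^{1/2}\,\eps\log(\delta/\eps)}.$$
The difference $\Phi(y)-\Phi(y-y_0)$ is $O(\tau)$ for $|y|\le1/2$. On
the annulus $1/4\le|y|\le1/2$, its derivatives up to order four are
also $O(\tau)$. It follows that $\|b_t\|_{L^2}\le CW_t$. It also
follows that $\Delta^2b_t$ consists of point masses at $t$ and $t'$,
plus a function supported in $|x-t|\le\delta/2$ and bounded by
$C\delta^{-4}/(\tau\log(1/\tau))$.

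Let $w\in V_T$, and let $D_t$ be the unit disc centered at $t$. The
point masses annihilate $w$. Since $w(t)=0$ and
$H^2(D_t)\subset C^{1/2}$, we have
$|w|\le C\delta^{1/2}\|w\|_{H^2(D_t)}$ on the support of $b_t$.
Therefore
$$\Big|\int\Delta b_t\,\overline{\Delta w}\Big|
\le\frac{C\delta^{-3/2}}{\tau\log(1/\tau)}\|w\|_{H^2(D_t)}
=CW_t\|w\|_{H^2(D_t)}.$$
The remaining part of $B(b_t,w)$ is
$\int b_t(\alpha\bar w-\beta\Delta\bar w)$, which obeys the same
bound. Let $U_t$ be the smallest dyadic cube that contains $t$ and is
covered by $T\setminus\{t,t'\}$. Let $R_t$ be its side and
$N_t=\#(T\cap U_t)$. Since $D_t\subset U_t^*$,
Lemma~\ref{lem:zeros} gives
\begin{equation}\label{eq:onepair}
|B(b_t,w)|\le CW_tR_t\Big(\int_{U_t^*}e(w)\Big)^{1/2}.
\end{equation}

\step{Summation over the paired sites.} A dyadic cube $U$ equals
$U_t$ for at most $\#(T\cap U)$ sites. Thus
$$\sum_t\frac1{R_tN_t}\int_{U_t^*}e(w)
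\le9\sum_jR_j^{-1}\int e(w)\le C\|w\|_\cH^2 .$$
With (\ref{eq:onepair}) and the Cauchy--Schwarz inequality, this
bounds the first term of $\rho_T(g'')^2$. The second term vanishes,
because $B$ is local and the support of $g''$ misses that of
$\chi_t$ for every isolated $t$. No point lies in three of the discs
$|x-t|<\delta_t/2$, since the center with the largest $\delta_t$
would then have two sites closer than $\delta_t$. Consequently
\begin{equation}\label{eq:pairs}
\|g''\|_\Om^2+\rho_T(g'')^2\le
C\sum_{t\ {\rm paired}}|f(t)|^2\,W_t^2R_t^3N_t .
\end{equation}

\step{Calculation of the expectation.} Condition on $t=\bfs_1$, and
suppose that $t'=\bfs_2$; there are $N-1$ choices of the latter
index. Then $\delta$ and $U_t$ are functions of $t$ and
$T^\circ=\{\bfs_3,\ldots,\bfs_N\}$, and
$N_t\le N^\circ:=2+\#(T^\circ\cap U_t)$. Integration of $W_t^2$ over
$\bfs_2$ gives at most
$$\frac{(N-1)\kappa}{n}\,\frac{2\pi}{\delta}
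\int_0^{\delta/16}\frac{d\eps}{\eps\log^2(\delta/\eps)}
\le\frac C\delta .$$
Here $\delta=\min\{1,{\rm dist}(t,T^\circ)\}$, so
$\E\,\delta^{-3/2}\le C$. If $R_t=R_j$ with $j\ge1$, one of $M^2$
fixed squares of side $R_j/(2M)$ misses $T^\circ$. This has
probability at most $C\exp(-cR_j^2)$. The number of sites in a fixed
square of side $R_j$ has sixth moment at most $CR_j^{12}$. By the
Cauchy--Schwarz inequality,
$$\E(R_t^3N^\circ)^3\le C\sum_jR_j^{15}\exp(-cR_j^2)\le C .$$
H\"older's inequality now gives $\E[\delta^{-1}R_t^3N^\circ]\le C$.
Hence the right side of (\ref{eq:pairs}) has mean at most
$C\|f\|_\Om^2$. \done

In the remaining planar cases an arbitrarily small amount of
smoothness suffices.

\begin{theo}{\rm (Oracle Inequality - Planar Models of Any Order.)}
\label{th:plane}
Let $d=2$ and $0<\mu\le m$. For every $n\ge1$ and $f\in H^\mu$,
$$\E\|f-I_Sf\|_\Om^2\le C_\mu\inf_{g\in\cH}
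\big\{\|f-g\|_\mu^2+\|g\|_\cH^2\big\}.$$
\end{theo}

\pf By (\ref{eq:native}) it suffices to treat $g=0$. We may take
$\mb$ to be an integer. Write $f=\sum_{q\ge0}f_q$, where $\hat f_0$
is the restriction of $\hat f$ to $|k|\le1$, and $\hat f_q$ is its
restriction to $2^{q-1}<|k|\le2^q$.

Fix $q$, put $\delta=2^{-q\mb}$, and form the polynomials $P_z$ from
$f_q$. Use the interpolant
$$g_T=\sum_z\theta_z\big({\bf 1}_{G_z}P_z+{\bf 1}_{G_z^c}f_q\big).$$
A union bound over pairs of sites gives $\Pr(G_z^c)\le C\delta^2$.
Moreover, $\sum_z\|\theta_zf_q\|_{\mb}^2\le C_b2^{2q\mb}\|f_q\|_0^2$.
The integral in Lemma~\ref{lem:patch} is at most
$\pi+2\pi\log(3/\delta)$. Choose $b$ so small that
$2\pi C_1b^2\mb\le\mu$. Then
$$\E\|g_T\|_{\mb}^2\le C_\mu\big(2^{q\mu}+\delta^22^{2q\mb}\big)\|f_q\|_0^2
\le C_\mu2^{q\mu}\|f_q\|_0^2 .$$
By Lemma~\ref{lem:compare}, $\E\|f_q-I_Sf_q\|_\Om^2$ obeys the same
bound. The Cauchy--Schwarz inequality gives
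$\sum_q2^{q\mu/2}\|f_q\|_0\le C_\mu\|f\|_\mu$. In particular
$\sum f_q$ converges to $f$ almost everywhere, and hence almost
surely at the sites. Minkowski's inequality completes the proof. \done

\subsection{Instability of Differentiable Models in Low Dimensions}

For a differentiable working model, two sites at distance $r$ receive
weights of order $1/r$. A related effect for piecewise linear
interpolants on the line is analyzed in \citep{jvs24}.

\begin{theo}{\rm (Infinite Expected Error.)}\label{th:neg}
Let $d\le2$, and fix $\Om$ and the density of the sites. Let $I_S$ be
simple kriging with a fixed covariance whose spectral density
$\tilde G$ satisfies $0<\int(1+|k|^2)\tilde G\,dk<\infty$. Then:
\begin{enumerate}
\item[(i)] $\E\sum_j\|u_j\|_\Om^2=\infty$ for all $n\ge2$.
\item[(ii)] If $X$ is an isotropic stationary field with
$\int_0^1\gamma(r)r^{d-3}dr=\infty$, then $\E\|X-I_SX\|_\Om^2=\infty$
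for all $n\ge2$.
\item[(iii)] There is a continuous function $f$ on $\Om$ with
$\E\|f-I_Sf\|_\Om^2=\infty$ for all $n\ge2$.
\end{enumerate}
\end{theo}

\pf We work in the real reproducing kernel Hilbert space of the
working covariance. Its elements are $C^1$, with gradients bounded by
a multiple of the norm. Fix distinct interior points
$S'=\{\bfs_2,\ldots,\bfs_n\}$. Constants in this proof may depend on
$S'$. Let $K'$ be the reproducing kernel of $V_{S'}$, and put
$r=|\bfs_1-\bfs_2|$. Then
$$u_1=K'(\cdot,\bfs_1)/K'(\bfs_1,\bfs_1),\qquad
K'(\bfs_1,\bfs_1)\le Cr^2 .$$

Let $\psi\in V_{S'}$ represent the functional
$w\mapsto\partial_1w(\bfs_2)$ on $V_{S'}$. This functional is not a
combination of evaluations on $S'$, because a nonzero exponential
polynomial cannot vanish on a set of positive measure. Hence
$\partial_1\psi(\bfs_2)=\|\psi\|^2>0$, and so $\|\psi\|_\Om>0$. Let
$v\in V_{S'}$ represent $w\mapsto\int_\Om w\psi$. Then $v(\bfs_2)=0$
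and $\partial_1v(\bfs_2)=\|\psi\|_\Om^2>0$. For small $r$, with
$\bfs_1-\bfs_2$ in a fixed open cone around the first axis,
\begin{equation}\label{eq:blow}
\|u_1\|_\Om\,\|\psi\|_\Om\ge\Big|\int_\Om u_1\psi\Big|
=\frac{|v(\bfs_1)|}{K'(\bfs_1,\bfs_1)}\ge\frac cr .
\end{equation}
Since $\int_0^1r^{d-3}dr=\infty$, this proves (i).

For (ii), write $I_SX=I_{S'}X+Zu_1$ with
$Z=X(\bfs_1)-I_{S'}X(\bfs_1)$. The field $I_{S'}X$ is Lipschitz in
mean square and equals $X$ at $\bfs_2$. Given the sites, it follows
that $\E Z^2\ge\gamma(r)-Cr^2$. The conditional mean of
$\|X-I_{S'}X\|_\Om^2$ is finite and does not depend on $\bfs_1$. Now
use (\ref{eq:blow}) and integrate over $\bfs_1$ in the cone.

For (iii), the extended seminorm $f\mapsto(\E\|I_Sf\|_\Om^2)^{1/2}$
is lower semicontinuous on $C(\Om)$, by Fatou's lemma. If it were
finite on a non-meager set, it would be bounded by a multiple of
$\sup|f|$. This contradicts (i) and (\ref{eq:noise}). By Baire's
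theorem, some $f$ avoids these meager sets for all $n\ge2$. \done

\begin{rem}{\rm
Let $d\ge2$. By Theorems~\ref{th:main} and~\ref{th:neg}, a Mat\'ern
or polynomial Spartan model satisfies (\ref{eq:oracle}) if and only
if $d\ge3$ or $m\le2$. Theorem~\ref{th:neg} also applies to any model
with a sharp spectral cutoff. On the line it applies to the FGC model
itself, whose expected error for a field with exponential covariance
is infinite. Thus the restriction $d\ge2$ in the next section cannot
be dropped.}
\end{rem}

\section{Prediction of Random Fields}
\label{sec:fields}

In this section $d\ge2$ and the working model is stationary. Put
$\mu=0$ in the regular cases. Otherwise fix any $\mu\in(0,m]$, on
which the constants may depend. Define
$$\omega(k)=(a/\xi)^{2m}+\min\{|ak|^{2m},|ak|^{2\mu}\}.$$

\begin{theo}{\rm (Spectral Bound for the Prediction Error.)}
\label{th:spec}
For every $f\in L^2(\R^d)$ and every stationary field $X$,
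\begin{equation}\label{eq:spec}
\E\|f-I_Sf\|_\Om^2\le C\int\omega|\hat f|^2dk,\qquad
\frac{\E\|X-I_SX\|_\Om^2}{|\Om|}\le C\int\omega\,dF .
\end{equation}
In the regular cases, moreover, $\E\sum_j\|u_j\|_\Om^2\le C|\Om|$.
\end{theo}

\pf For the first inequality, take
$\hat g=\hat f\,{\bf 1}_{|ak|\le1}$ in Theorem~\ref{th:main} or
Theorem~\ref{th:plane}. For the second, let $\zeta=\zeta_0(\cdot/L)$,
where $\zeta_0$ is smooth, compactly supported and equal to $1$ on
$[0,1]^d$. Apply the first inequality to each realization of
$\zeta X$. We have
$$\E|\widehat{\zeta X}(k)|^2=\int|\hat\zeta(k-k')|^2dF(k'),\qquad
\omega(k)\le C\omega(k')+C|a(k-k')|^{2m}.$$
Also $\int|\hat\zeta|^2\le C|\Om|$ and
$\int|ak|^{2m}|\hat\zeta|^2\le C|\Om|(a/L)^{2m}$. Since
$\xi\le\Lambda L$, the second inequality follows. The last assertion
follows from (\ref{eq:noise}) and Theorem~\ref{th:main}. \done

\begin{rem}{\rm
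Fix $\Om$ and a working model with $\mb=m$, and let $n\to\infty$. If
$f\in H^\nu$ with $0<\nu\le m$, choose $\mu\le\nu$. Then
(\ref{eq:spec}) gives $\E\|f-I_Sf\|_\Om^2=O(n^{-2\nu/d})$, the
classical optimal rate. This includes discontinuous functions, such
as the indicator of a polygonal ore body. In the regular cases,
dominated convergence gives $\E\|f-I_Sf\|_\Om^2\to0$ for every
$f\in L^2$.}
\end{rem}

For a stationary field, let $\mathcal{E}_n$ be the infimum of
$\E\|X-\hat X\|_\Om^2$ over all deterministic sets of $n$ sites and
all linear predictors $\hat X$ based on them. Both choices may use
the true covariance.

\begin{theo}{\rm (Comparison with the Best Design and the True
Covariance.)}\label{th:opt}
Let $X$ have a spectral density between $\Lambda^{-1}$ and $\Lambda$
times $(1+|k|^2)^{-\nu-d/2}$, with $0<\nu<m$. Assume that $a\le1$ and
$\xi\ge1/\Lambda$. Then
$$\E\|X-I_SX\|_\Om^2\le C_\nu\,a^{2\nu}|\Om|\le C'_\nu\,\mathcal{E}_n .$$
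\end{theo}

\pf Choose $\mu<\nu$. Then $\int\omega\,dF\le C_\nu a^{2\nu}$, and
the first inequality follows from Theorem~\ref{th:spec}.

For the second, let $D$ be the ball centered at the origin with
volume $2(2\pi/a)^d$. On $D$ the spectral density is at least
$\lambda=c_\nu a^{2\nu+d}$. Replacing it by $\lambda{\bf 1}_D$ cannot
increase the error of any linear predictor. The new covariance
operator on $L^2(\Om)$ has trace $2n(2\pi)^d\lambda$ and norm at most
$(2\pi)^d\lambda$. The kriging predictor from $n$ fixed sites takes
values in a fixed subspace of $L^2(\Om)$ of dimension at most $n$.
Its error is therefore at least the trace minus $n$ times the norm.
Hence $\mathcal{E}_n\ge n(2\pi)^d\lambda\ge c_\nu a^{2\nu}|\Om|$.
\done

\section{SSRF Prediction with Fitted Parameters}
\label{sec:fit}

It is noted in \citep{eh06} that constraint matching may have several
solutions, and that the optimization may stop at a local minimum. We
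therefore bound the error of the \textit{worst} parameters in a given
range, selected after the data are seen.

Let the data be $X(\bfs_j)+Z_j$, where the $Z_j$ are uncorrelated and
centered, with variance $\sigma_Z^2\ge0$. Let $\hat X_{\eta_1,\xi}$
be the FGC predictor, without cutoff or nugget, computed from these
data. For $a\le\xi_0\le\xi_1\le\Lambda L$, put
$$\Theta=\{(\eta_1,\xi):\ -2+1/\Lambda\le\eta_1\le\Lambda,\ \
\xi_0\le\xi\le\xi_1\}.$$

\begin{theo}{\rm (Error Bound in Terms of the Constraints.)}
\label{th:fit}
Let $d\in\{2,3\}$. For every isotropic stationary field $X$,
\begin{equation*}
\E\sup_\Theta\frac{\|X-\hat X_{\eta_1,\xi}\|_\Om^2}{|\Om|}
\le C\Big(1+\log\frac{\xi_1}{\xi_0}\Big)
\Big[\phi_2(a)+\Big(\frac a{\xi_0}\Big)^4\sigma^2+\sigma_Z^2\Big],
\end{equation*}
where $C$ depends only on $d$, $\kappa$ and $\Lambda$.
\end{theo}

\pf Let $\Psi$ denote the expression in square brackets.

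\step{The curvature constraint.} The average of $\cos ak_i$ over the
directions of $k$ is $j_d(a|k|)$, where $j_2=J_0$ and
$j_3(x)=\sin x/x$. Both functions satisfy
$1-j_d(x)\ge c\min\{1,x^2\}$. Jensen's inequality in (\ref{eq:phi2})
gives
\begin{equation}\label{eq:jensen}
\int\min\{1,|ak|^4\}\,dF\le C\phi_2(a).
\end{equation}

\step{Complex parameters.} Fix a point of $\Theta$, with coefficients
$\alpha,\beta$ and symbol $p=\alpha+\beta|ak|^2+|ak|^4$. Let $\cH$
have the norm defined by $p$. For $x\ge0$ we have
$1+\eta_1x+x^2\ge(1+x)^2/(4\Lambda)$. Consider the complex polydisc
$$\mathbb{D}=\Big\{(\alpha',\beta'):\
|\alpha'-\alpha|<\frac{(a/\xi)^4}{8\Lambda},\ \
|\beta'-\beta|<\frac{(a/\xi)^2}{8\Lambda}\Big\}.$$
The corresponding symbols satisfy $|p'-p|\le p/2$. Each of them
therefore defines an FGC form on $\cH$, with uniform constants. The
proof of Theorem~\ref{th:spec} uses $B$ only through
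Theorem~\ref{th:main}, so it applies to these forms, with $\mu=0$.
Together with (\ref{eq:jensen}), it shows that their predictors
$\hat X'$ satisfy
\begin{equation}\label{eq:each}
\E\|X-\hat X'\|_\Om^2\le C|\Om|\Psi\qquad\mbox{throughout }\mathbb{D}.
\end{equation}

\step{The supremum.} Fix the data, and let $g\in\cH$ interpolate
them. Let $A'$ be the operator on $\cH$ that represents the form, and
let $\Pi$ be the orthogonal projection onto $V_S$. Then
$\hat X'=g-(\Pi A'|_{V_S})^{-1}\Pi A'g$, which is holomorphic in
$(\alpha',\beta')$. By the mean value inequality, the supremum of
$\|X-\hat X'\|_\Om^2$ over the polydisc with half the radii is at
most $16$ times its average over $\mathbb{D}$. By (\ref{eq:each}),
this supremum has mean at most $C|\Om|\Psi$.

The smaller polydisc contains the coefficients of all real parameters
with $|\eta_1'-\eta_1|+|\log(\xi'/\xi)|\le c$. The set $\Theta$ is
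covered by $C(1+\log(\xi_1/\xi_0))$ such neighborhoods. Summing over
them completes the proof. \done

\begin{rem}{\rm
Suppose that $X$ is isotropic and satisfies the hypothesis of
Theorem~\ref{th:opt} with $0<\nu<2$, as the exponential model does.
Then $\phi_2(a)\le C_\nu a^{2\nu}$. For exact data and a fixed set
$\Theta$, every estimator with values in $\Theta$ therefore gives an
error within a constant factor of $\mathcal{E}_n$ as $a\to0$. This
covers constraint matching, likelihood and cross validation alike. In
this sense one Spartan family does suffice for prediction in the
plane and in space.}
\end{rem}

\end{document}
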